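# Limits of Equilibrium Efficiency Improvement in MIMO Interference Systems: A Worst-Case Analysis of Stream Control

Claude

*Autonomous unpublished manuscript*

**Abstract**—Stream control confines each link of a MIMO interference system to a subspace, within which the link water-fills selfishly. We ask what fraction of the optimal total mutual information the best choice of subspaces can secure at equilibrium, in the worst case over channels. The $L$ links use Gaussian signals at full power and treat interference as noise. With $N$ antennas at each node, we show that the fraction is $\Theta(1/N+1/\sqrt L)$, with absolute constants, and that it tends to exactly $1/N$ as $L\to\infty$. The guarantee holds at every signal-to-noise ratio and for every equilibrium of the controlled game. The matching example covers all subspaces, stream counts and equilibria. If each link may also be assigned a scalar power back-off, the fraction becomes $\Theta(1/(1+\log N))$ for $L\ge 4N^3$.

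**Index Terms**—MIMO systems, cochannel interference, stream control, Nash equilibrium, water-filling, worst-case efficiency.

## I. INTRODUCTION

Antenna arrays allow several wireless links to share a band while each carries more than one data stream. Maximizing the total mutual information of such a system is a non-convex problem. A simple alternative lets every link water-fill against the interference it observes. The resulting Nash equilibria have been studied extensively [1], [2], and they can be far from optimal [3].

Stream control is a remedy that leaves the water-filling rule intact. Demirkol and Ingram [4] limit the number of streams of each link. Arslan, Demirkol and Song [1] implement such limits by *stream selection matrices* with orthonormal columns, which keep the strategy spaces convex. Section V of [1] formulates the problem of choosing the selection matrices to maximize the total mutual information at equilibrium. It then sets this problem aside in favor of an eigenvector heuristic, supported by simulations. This leaves open how much any method of choosing the matrices could achieve.

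In this paper, we answer the question in the worst case over channels, for the model of [1]. For $L$ links with $N$ antennas at each node, the optimal selection loses a factor $\Theta(\min\{N,\sqrt L\})$ relative to the centralized optimum. The eigenvector heuristic, in contrast, can lose an unbounded factor already for $L=N=2$. As $L\to\infty$, the worst-case loss of the optimal selection tends to exactly $N$, a guarantee that one stream per link already provides. A scalar power back-off reduces the loss to order $1+\log N$, and this order is optimal when $L\ge4N^3$.

The closest previous result is due to Chan, Pezeshkpour, Geng and Jafar [5]. For single-antenna links, they show that the largest gain of optimal over on/off power control, in generalized degrees of freedom, lies between $\lfloor\sqrt L\rfloor$ and $2.5\sqrt L$. We borrow two of their ideas: arranging links on a ladder of channel strengths, and raising links with nearby power levels to full power together. Our problem differs in that the designer chooses only subspaces, while the powers are set by the game. Regarding each stream as a user would suggest a loss of $\sqrt{LN}$. Our main technical step is a bound that is free of $N$ and holds at finite signal-to-noise ratio (SNR). Our examples also use the dimension count that limits interference alignment [6], [7].

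Other related work includes [8], which bounds the gain of stream control scheduling in mesh networks, and [9], where a single stream is the equilibrium choice in large networks with outage utilities. To our knowledge, no worst-case bounds were previously available for the selection problem of [1].

Section II gives the model and Section III the main result. Section IV provides efficient selections, and Section V a system that has none. Section VI treats power back-off, and Section VII concludes.

## II. SYSTEM MODEL

There are $L$ links, each with $N_t$ transmit and $N_r$ receive antennas, and $N:=\min\{N_t,N_r\}$. The complex $N_r\times N_t$ matrix $H_{k,l}$ is the channel from transmitter $l$ to receiver $k$, with all gains absorbed into it. For a profile $Q=(Q_1,\dots,Q_L)$ of positive semidefinite matrices, define

$$R_k(Q):=I+\sum_{l\ne k}H_{k,l}Q_lH_{k,l}^\dagger,\qquad A_k(Q):=H_{k,k}^\dagger R_k(Q)^{-1}H_{k,k}.$$

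With Gaussian signals and interference treated as noise, the mutual information of link $k$ and the total mutual information are

$$U_k(Q):=\ln\det\big(I+A_k(Q)Q_k\big),\qquad V(Q):=\sum_kU_k(Q).$$

Let $\Phi^m$ be the set of $m\times m$ positive semidefinite matrices of unit trace. As in [1], the links use full power and do not time-share. The feasible set is thus $\Phi:=(\Phi^{N_t})^L$, and the centralized optimum is $V_{\rm opt}:=\max_{Q\in\Phi}V(Q)$.

A *selection* $W=(W_1,\dots,W_L)$ consists of $N_t\times r_k$ matrices with $r_k\ge1$ and $W_k^\dagger W_k=I$. In the controlled game, link $k$ maximizes $U_k$ over $Q_k=W_kS_kW_k^\dagger$ with $S_k\in\Phi^{r_k}$. The set ${\rm NE}(W)$ of equilibrium profiles $Q$ is nonempty [1].

We write $\lambda_i(\cdot)$ for the $i$-th largest eigenvalue, taken to be zero when $i$ exceeds the dimension. If $W_k^\dagger A_kW_k$ is nonzero and has eigenvalues $a_j$, the best response is given by water-filling [10]. That is, $S_k$ has the same eigenvectors, and its eigenvalues are $(\omega_k-1/a_j)^+$, where the water level $\omega_k$ satisfies

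$$\sum_j(\omega_k-1/a_j)^+=1.\tag{1}$$

## III. WORST-CASE EFFICIENCY OF STREAM CONTROL

The heuristic of [1] forms $W_k$ from the $r_k$ leading eigenvectors of link $k$ at an uncontrolled equilibrium, and then optimizes $r_1,\dots,r_L$. It has no positive worst-case guarantee. The reason is the conflict between matched filtering and zero forcing described in [3].

*Example 3.1:* Let $L=N_t=N_r=2$, $P\ge1$, and

$$H_{1,1}=H_{2,2}=\begin{bmatrix}\sqrt P&0\\0&1/2\end{bmatrix},\qquad H_{1,2}=H_{2,1}=\sqrt P\begin{bmatrix}1&1\\0&0\end{bmatrix}.$$

For every $Q\in\Phi$ we have $A_k(Q)={\rm diag}\{a,1/4\}$ with $a\ge1/3$. Hence ${\rm diag}\{1,0\}$ is always the unique best response. The heuristic keeps this strategy available for every $r_k$, and so do the rank limits of [4]. Both therefore give $V<2\ln2$. The selection $W_1=W_2=[1,\,-1]^T/\sqrt2$ gives $V\ge2\ln(1+P/2)$.

We therefore allow the designer to know all channels and to use any selection. Define

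$$V_{\rm sc}:=\sup_W\ \inf_{Q\in{\rm NE}(W)}V(Q),\qquad \kappa_{\rm sc}:=\inf\frac{V_{\rm sc}}{V_{\rm opt}},$$

where the last infimum is over all systems of size $(L,N_t,N_r)$ with $V_{\rm opt}>0$. Throughout, $C_0:=1.6\times10^5$. We have not tried to optimize this constant.

**Proposition 3.1:** For all $L$, $N_t$ and $N_r$,

$$\max\left\{\frac1N,\ \frac1{C_0\sqrt L}\right\}\ \le\ \kappa_{\rm sc}\ \le\ \frac1N+\frac{N_t}{N}\left(\frac2{\sqrt L}+\frac3L\right).\tag{2}$$

The bounds also hold if $V_{\rm sc}$ is defined by the best equilibrium of each selection instead of the worst. In particular, $\kappa_{\rm sc}\to1/N$ as $L\to\infty$, and $\kappa_{\rm sc}=\Theta(1/N+1/\sqrt L)$ whenever $N_r\ge N_t$.

*Proof:* The lower bounds follow from Propositions 4.1 and 4.2, and the upper bound from Proposition 5.1. ∎

## IV. SELECTIONS WITH GUARANTEED EFFICIENCY

### A. One Stream per Link

A link with $r_k=1$ has only one strategy. Choosing its direction at random, so as to reproduce a target covariance on average, gives the first guarantee.

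**Proposition 4.1:** For every system and every $Q\in\Phi$, some selection with $r_1=\dots=r_L=1$ has a unique equilibrium $Q^*$, and

$$V(Q^*)\ \ge\ \sum_k\ln\big(1+{\rm trace}(A_k(Q)Q_k)\big)\ \ge\ V(Q)/N.\tag{3}$$

*Proof:* See Appendix I.

### B. Several Streams per Link

The second guarantee does not depend on the numbers of antennas. Up to a constant, stream control achieves a total as large as the Euclidean norm of any feasible rate vector.

**Proposition 4.2:** For every system and every $Q\in\Phi$,

$$\Big(\sum_kU_k(Q)^2\Big)^{1/2}\le C_0V_{\rm sc}.\tag{4}$$

Consequently, $V_{\rm opt}\le C_0\sqrt L\,V_{\rm sc}$.

*Proof:* See Appendix II.

The difficulty is that water-filling spreads power almost evenly over good streams, whereas the eigenvalues of $Q_k$ may differ greatly. A link that carries many streams must then radiate far more than $Q_k$ in some directions. We limit this excess by tilting its subspace toward directions in which $Q_k$ is large.

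We then use two families of selections. The first activates many links with a common bound on their excess. The second activates links whose stream counts grow geometrically, so that each receiver has room to null the stronger interferers. The product of the two resulting bounds gives (4).

## V. A SYSTEM WITH NO EFFICIENT SELECTION

It suffices to treat $N_r\le N_t$, since further receive antennas can be given zero channels. Let $J$ be the $N\times N_t$ matrix $[I\ \ 0]$. For $P>1$ and $d:=2\sqrt L$, put $G_k:={\rm diag}\{1,P^{k/2},\dots,P^{k/2}\}$ and

$$H_{k,k}=P^{d/2}JG_k,\qquad H_{k,l}=C_{k,l}G_l\quad(l\ne k),\tag{5}$$

where the $N\times N_t$ matrices $C_{k,l}$ do not depend on $P$.

**Proposition 5.1:** For Lebesgue-almost every choice of the $C_{k,l}$, the system (5) satisfies

$$\limsup_{P\to\infty}\ \sup_W\ \sup_{Q\in{\rm NE}(W)}\frac{V(Q)}{V_{\rm opt}}\ \le\ \frac1N+\frac{N_t}{N}\left(\frac2{\sqrt L}+\frac3L\right).$$

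*Proof:* See Appendix III.

A centralized designer undoes each $G_k$ and obtains $N$ useful streams per link. Under stream control, however, any subspace of dimension two or more contains a direction with the full gain $P^k$. Generic cross channels prevent the resulting interference from being aligned. Only a small fraction of the links can then profit from a second stream.

## VI. STREAM CONTROL WITH POWER BACK-OFF

To improve on (2), the mechanism itself must change. A small change is to allow $W_k^\dagger W_k=p_kI$, where the designer chooses $p_k\in(0,1]$. The links still water-fill over $S_k\in\Phi^{r_k}$. Define $V_{\rm bo}$ and $\kappa_{\rm bo}$ as in Section III, using these selections and the same $V_{\rm opt}$. Let $\mathcal H_N:=\sum_{i=1}^N1/i$.

**Proposition 6.1:** For all $L$, $N_t$ and $N_r$,

$$\frac1{C_0\mathcal H_N}\ \le\ \kappa_{\rm bo}\ \le\ \frac{1+4NN_t^2/L}{\mathcal H_N}.$$

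The bounds also hold for the best equilibrium of each selection. In particular, $\kappa_{\rm bo}=\Theta(1/(1+\ln N))$ when $L\ge4NN_t^2$.

*Proof:* See Appendix IV.

In large networks, one extra scalar per link thus reduces the worst-case loss from linear to logarithmic in $N$, but it cannot make the loss bounded.

## VII. CONCLUSIONS

We have determined the worst-case efficiency of optimal stream selection in the model of [1]. The answer is exact in the limit of many links, and correct up to absolute constants for all $L$ when $N_r\ge N_t$. For sufficiently many links, we have also found the order of the efficiency with power back-off. Our selections use global channel knowledge, and our examples use large, widely spread gains. The results therefore do not conflict with the good average performance reported in [1]. The sharp constant in (4), and the order of $\kappa_{\rm sc}$ when $N_t/N_r$ is unbounded, remain open.

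## APPENDIX I
## PROOF OF PROPOSITION 4.1

All random objects in the appendices take finitely many values. The first lemma is a form of the rank-one decomposition of Huang and Zhang [11].

**Lemma 1:** For $N_t\times N_t$ matrices $X,A\succeq0$, there is a random vector $u$ in the range of $X$ such that $\mathbb E[uu^\dagger]=X$ and, in every outcome, $|u|^2={\rm trace}(X)$ and $u^\dagger Au={\rm trace}(AX)$.

*Proof:* Every complex square matrix is unitarily similar to one with constant diagonal [12, Sec. 1.3]. Apply this to $X+\sqrt{-1}\,X^{1/2}AX^{1/2}$. Draw $z$ uniformly from the resulting orthonormal basis and set $u=\sqrt{N_t}\,X^{1/2}z$. The two identities are the real and imaginary parts of the diagonal condition. ∎

Write $R_k=R_k(Q)$, $A_k=A_k(Q)$ and $\Gamma_k={\rm trace}(A_kQ_k)$. Draw unit vectors $w_k$ independently by applying Lemma 1 to $(Q_k,A_k)$, and put $Q_k^*=w_kw_k^\dagger$.

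Suppose $\Gamma_k>0$, and let $z=R_k^{-1}H_{k,k}w_k$. Then $z^\dagger H_{k,k}w_k=z^\dagger R_kz=\Gamma_k$, so the Cauchy–Schwarz inequality gives

$$U_k(Q^*)\ge\ln\Big(1+\frac{\Gamma_k^2}{z^\dagger R_k(Q^*)z}\Big).$$

Given $w_k$, the denominator has mean $\Gamma_k$. By Jensen's inequality, $\mathbb E[U_k(Q^*)]\ge\ln(1+\Gamma_k)$, which is also true when $\Gamma_k=0$. Hence some outcome satisfies the first inequality in (3). The second holds because $A_kQ_k$ has at most $N$ nonzero eigenvalues, each at most $\Gamma_k$. ∎

## APPENDIX II
## PROOF OF PROPOSITION 4.2

Set $K:=1200$. Parts A and B construct subspaces and control their equilibria. Part C proves (4) for the strong streams, and Part D reduces the general case to that one.

### A. Tilted Subspaces

**Lemma 2:** Let $X\in\Phi^{N_t}$ have eigenvalues $q_1\ge q_2\ge\cdots$, and let $A\succeq0$. For $m\le{\rm rank}(X)$, put

$$T_m:=\Big(\sum_j\min\{q_j,q_m\}\Big)^{-1},$$

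so that $1=T_1\le T_2\le\cdots$. For each such $m$, there is a random $N_t\times m$ matrix $W$ with $W^\dagger W=I$ such that $\mathbb E[WW^\dagger]\preceq4mT_mX$ and, in every outcome,

$$\lambda_i(W^\dagger AW)\ge\tfrac i2\,T_i\,\lambda_{2i-1}(AX),\qquad i=1,\dots,m.$$

*Proof:* Work in an eigenbasis of $X$, and note that $iT_iq_i\le1$. The numbers $mT_m\min\{q_j,q_m\}$ lie in $[0,1]$ and sum to $m$. They are therefore the inclusion probabilities of some random $m$-element set $\mathcal J$. They are also at most $y_j:=\min\{mT_mq_j,1\}$. Let $Y$ be diagonal, with entry $1$ for $j\in\mathcal J$ and $y_j$ otherwise. Then

$${\rm diag}\{y_j\}\preceq Y\preceq I,\qquad \mathbb E[Y]\preceq2mT_mX.$$

Put $M=Y^{1/2}AY^{1/2}$. For $i\le m$ and $j\ge i$ we have $y_j\ge iT_iq_j$. Thus $Y\succeq iT_iX'$, where $X'$ is $X$ with its first $i-1$ eigenvalues set to zero. Since $X-X'$ has rank $i-1$, Weyl's inequality gives

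$$\lambda_i(M)=\lambda_i(A^{1/2}YA^{1/2})\ge iT_i\,\lambda_{2i-1}(AX).\tag{6}$$

Let the columns of $E_1$ be an orthonormal basis of the coordinate subspace indexed by $\mathcal J$. Let those of $E_2$ be an orthonormal basis of the span of $m$ leading eigenvectors of $M$. By the singular value decomposition, we may choose the bases so that $\Lambda:=E_1^\dagger E_2$ is diagonal and nonnegative. The subspace halfway between the two is spanned by

$$E:=(E_1+E_2)(2I+2\Lambda)^{-1/2}.$$

We have $E^\dagger E=I$ and $E_1^\dagger E=E_2^\dagger E=((I+\Lambda)/2)^{1/2}$. Moreover, $Y\succeq E_1E_1^\dagger$ and $M\succeq E_2(E_2^\dagger ME_2)E_2^\dagger$. It follows that

$$I/2\preceq E^\dagger YE\preceq I,\qquad\lambda_i(E^\dagger ME)\ge\lambda_i(M)/2\quad(i\le m).$$

Take $W=Y^{1/2}E(E^\dagger YE)^{-1/2}$. Then $W^\dagger W=I$, $WW^\dagger\preceq2Y$, and $\lambda_i(W^\dagger AW)\ge\lambda_i(E^\dagger ME)$. Together with (6), this proves the lemma. ∎

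### B. From Subspaces to Equilibria

Fix $Q\in\Phi$, and write $R_k=R_k(Q)$ and $A_k=A_k(Q)$. Suppose that some links are declared *active*. Each active link has an integer $\mu_k\ge1$, a number $\ell_k\ge0$, numbers $\sigma_{k,1}\ge\dots\ge\sigma_{k,\mu_k}$, and a random $N_t\times m_k$ matrix $W_k$, where $m_k:=3\mu_k-2$. The columns of $W_k$ need not be orthonormal here.

Let $\theta_{k,j}$ be the least $\theta\ge0$ such that

$$\sum_{l\ne k\ {\rm active},\ \ell_l>\theta}m_l\le j-1.$$

It is nonincreasing in $j$. It represents the interference level that remains when receiver $k$ may null $j-1$ dimensions.

**Lemma 3:** Suppose that every active link satisfies

1. $\mathbb E[W_kW_k^\dagger]\preceq4m_ke^{\ell_k}Q_k$;
2. $\lambda_{3j-2}(W_k^\dagger A_kW_k)\ge\frac{3j-2}2Ke^{\sigma_{k,j}}$ for $j\le\mu_k$, in every outcome;
3. $\theta_{k,\lceil\mu_k/2\rceil}\le\sigma_{k,\mu_k}$.

Then each link can be assigned either an outcome of its $W_k$ or a unit vector, so that every equilibrium $Q^*$ satisfies

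$$V(Q^*)\ge0.9\sum_{k\ {\rm active}}\ \sum_{j\le\mu_k}(\sigma_{k,j}-\theta_{k,j})^+.$$

*Proof:* Draw the $W_k$ independently. For every link, also draw an independent unit vector $w_k$ with $\mathbb E[w_kw_k^\dagger]=Q_k$. Put $F_k=w_kw_k^\dagger+W_kW_k^\dagger/m_k$, omitting the second term for inactive links. For active links, define

$$g_{k,j}:=\lambda_j\big(W_k^\dagger A_k(F)W_k\big)/m_k.$$

*Step 1: stream quality.* We claim that, for $j\le\mu_k$,

$$\mathbb E[1/g_{k,j}]\le\frac{\mu_k}{40j}\,e^{\theta_{k,j}-\sigma_{k,j}}.\tag{7}$$

Let $i=3j-2$, $\theta=\theta_{k,j}$ and $a=\frac i2Ke^{\sigma_{k,j}}$. Condition on $W_k$, and put $\Psi=H_{k,k}W_kW_k^\dagger H_{k,k}^\dagger$. By condition 2, there is an $N_r\times i$ matrix $Z$, depending only on $W_k$, with $Z^\dagger R_kZ=I$ and $Z^\dagger\Psi Z\succeq aI$.

Write $R_k(F)=R'+R''$, where $R''$ collects the interference from the terms $W_lW_l^\dagger/m_l$ with $\ell_l>\theta$. Then ${\rm rank}(R'')\le j-1$. Condition 1 gives $\mathbb E[R']\preceq5e^\theta R_k$, so $\xi:={\rm trace}(Z^\dagger R'Z)$ has mean at most $5ie^\theta$.

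At most $j-1$ eigenvalues of $Z^\dagger R'Z$ exceed $\xi/j$. Hence there is a subspace of dimension $i-2(j-1)=j$ on which $Z^\dagger R''Z$ vanishes and $x^\dagger Z^\dagger R'Zx\le(\xi/j)|x|^2$. The Courant–Fischer theorem gives

$$m_kg_{k,j}=\lambda_j\big(R_k(F)^{-1}\Psi\big)\ge aj/\xi.$$

Thus $\mathbb E[1/g_{k,j}]\le10m_ke^{\theta-\sigma_{k,j}}/(jK)$. This implies (7), since $m_k\le3\mu_k$.

*Step 2: all equilibria.* Call an active link *kept* if $g_{k,\mu_k}\ge4$. Assign $W_k$ to the kept links and $w_k$ to all others. Let $Q^*$ be any equilibrium of this game. Let $\beta$ be the maximum of $1$ and the numbers $m_k\omega_k$ over kept links.

Then $Q_l^*\preceq\beta F_l$ for all $l$, and so $A_k(Q^*)\succeq A_k(F)/\beta$. For a kept link, the $\mu_k$ largest eigenvalues $a_j$ in (1) are therefore at least $4m_k/\beta$. Consequently,

$$1\ge\mu_k\Big(\omega_k-\frac{\beta}{4m_k}\Big),\qquad\text{so}\qquad m_k\omega_k\le3+\beta/4.$$

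It follows that $\beta\le3+\beta/4$, that is, $\beta\le4$. A kept link could deviate to $S_k=I/m_k$, and hence

$$V(Q^*)\ge\sum_{k\ {\rm kept}}\ \sum_{j\le\mu_k}\ln(1+g_{k,j}/4).\tag{8}$$

The right side does not depend on which equilibrium was taken.

*Step 3: averaging.* Condition 3 and (7) give $\mathbb E[1/g_{k,\mu_k}]\le1/40$. By Markov's inequality, each active link is kept with probability at least $0.9$. Conditioning on this event increases the bound (7) by a factor of at most $1/0.9$. The function $x\mapsto\ln(1+1/(4x))$ is convex and decreasing. By Jensen's inequality, the expected contribution of link $k$ to (8) is at least

$$0.9\sum_{j\le\mu_k}\ln\Big(1+\frac{9j}{\mu_k}e^{\sigma_{k,j}-\theta_{k,j}}\Big).$$

Retain only the indices with $\sigma_{k,j}\ge\theta_{k,j}$, and drop the $1$ inside their logarithms. By condition 3, there are at least $\mu_k/2$ such indices. Over these indices,

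$$\sum_j\ln\frac{9j}{\mu_k}\ge\frac{\mu_k}2\ln9+\ln\frac{\mu_k!}{\mu_k^{\mu_k}}\ge\mu_k(\ln3-1)\ge0.$$

The expected contribution is thus at least $0.9\sum_j(\sigma_{k,j}-\theta_{k,j})^+$. In some outcome, the right side of (8) is at least its mean. ∎

### C. Strong Streams

For $Q\in\Phi$, define

$$\gamma_{k,i}:=\lambda_i(A_k(Q)Q_k),\qquad h_k(Q):=\sum_i\big(\ln(\gamma_{k,i}/K)\big)^+.$$

**Lemma 4:** For every $Q\in\Phi$, $\big(\sum_kh_k(Q)^2\big)^{1/2}\le32V_{\rm sc}$.

*Proof:* We consider only the pairs $(k,j)$ with $\gamma_{k,6j-5}>K$. Let $T_{k,m}$ be the numbers of Lemma 2 for $X=Q_k$, and put

$$\ell_{k,j}:=\ln T_{k,3j-2},\qquad\delta_{k,j}:=\ln(\gamma_{k,6j-5}/K),\qquad s_{k,j}:=\ell_{k,j}+\delta_{k,j}.$$

As $j$ grows, $\ell_{k,j}\ge0$ is nondecreasing and $\delta_{k,j}>0$ is nonincreasing. With $D_k:=\sum_j\delta_{k,j}$, we have $h_k(Q)\le6D_k$.

Suppose that one pair $(k,\mu_k)$ is chosen for each link in some active set. Lemma 2 with $m=3\mu_k-2$ supplies conditions 1 and 2 of Lemma 3, with

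$$\ell_k=\ell_{k,\mu_k},\qquad\sigma_{k,j}=\max_{j\le j'\le\mu_k}s_{k,j'}.$$

Therefore, whenever condition 3 holds,

$$\sum_{k\ {\rm active}}\ \sum_{j\le\mu_k}(\sigma_{k,j}-\theta_{k,j})^+\le B:=V_{\rm sc}/0.9.\tag{9}$$

*First family.* Fix $t\ge0$. Let $\mu_k$ be the largest $j$ with $\ell_{k,j}\le t<s_{k,j}$, and leave link $k$ inactive if there is none. All $\theta_{k,j}$ are at most $t$, so condition 3 holds. By (9),

$$\sum_{(k,j):\ \ell_{k,j}\le t<s_{k,j}}(s_{k,j}-t)\le B.\tag{10}$$

*Second family.* Let $n(t)$ be the largest $j$ such that $s_{k,j}>t$ for some $k$, or zero if there is none. We claim that

$$\int_0^\infty n(t)\,dt\le11.5B.\tag{11}$$

The integral is the area of the union of the rectangles $[0,j]\times[0,s_{k,j}]$. We use a covering argument of Vitali type. Choose a remaining rectangle of largest area, with sides $(j,s)$. Discard all remaining rectangles with sides $j'<7j$ and $s'<7s$, including the chosen one, and repeat.

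The rectangles discarded in one round lie in the region $\{0\le x\le7j,\ 0\le y\le7s,\ xy\le js\}$, which has area $(1+2\ln7)js$. A surviving rectangle has area at most $js$. It therefore has one side at least seven times longer, and the other at least seven times shorter, than the chosen one. We can thus order the chosen pairs $(k_p,j_p)$, with heights $s_p$, so that

$$j_{p+1}\ge7j_p,\qquad s_{p+1}\le s_p/7,\qquad\int_0^\infty n(t)\,dt\le(1+2\ln7)\sum_pj_ps_p.$$

Activate the links $k_p$, and let $\mu_k$ be the largest $j_p$ with $k_p=k$. Fix $p$ and put $k=k_p$. Every other active link $l$ has $(l,\mu_l)=(k_{p'},j_{p'})$ for some $p'\ne p$. The links with $p'<p$ have $\sum_lm_l\le3\sum_{p'<p}j_{p'}<j_p/2$. The links with $p'>p$ have $\ell_l<s_{p'}\le s_p/7$. Hence

$$\theta_{k,j}\le s_p/7\quad\text{and}\quad\sigma_{k,j}\ge s_p\qquad\text{for }j_p/2\le j\le j_p.$$

Taking the last $p$ of each link verifies condition 3. The ranges $[j_p/2,j_p]$ are disjoint, and each contains at least $j_p/2$ integers. So (9) gives $\frac37\sum_pj_ps_p\le B$. Since $\frac73(1+2\ln7)<11.5$, this proves (11).

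*Combining the families.* Put

$$\nu_k(u):=\#\{j:\delta_{k,j}>u\},\qquad\varphi_k(u):=\sum_j(\delta_{k,j}-u)^+.$$

Then $\varphi_k(0)=D_k$, and $\varphi_k'=-\nu_k$ almost everywhere. If $0\le u<\delta_{k,j}$, the index $j'=\nu_k(u)$ is at least $j$, so $s_{k,j'}>\ell_{k,j}+u$. This shows that $n(\ell_{k,j}+u)\ge\nu_k(u)$.

Multiply (10) by $n(t)$, integrate, and use (11):

$$11.5B^2\ge\sum_{(k,j)}\int_0^{\delta_{k,j}}(\delta_{k,j}-u)\,n(\ell_{k,j}+u)\,du\ge\sum_k\int_0^\infty\varphi_k\nu_k\,du=\frac12\sum_kD_k^2.$$

Hence $\big(\sum_kh_k(Q)^2\big)^{1/2}\le6\sqrt{23}\,B\le32V_{\rm sc}$. ∎

### D. Merging Weak Streams

Fix $Q\in\Phi$. Diagonalizing $Q_k^{1/2}A_kQ_k^{1/2}$ gives $Q_k=\sum_iv_iv_i^\dagger$, where $v_i^\dagger A_kv_i=\gamma_{k,i}$ and $v_i^\dagger A_kv_{i'}=0$ for $i\ne i'$.

We partition the indices into groups $\alpha$, with weights $\Gamma_\alpha:=\sum_{i\in\alpha}\gamma_{k,i}$. An index with $\gamma_{k,i}\ge eK$ forms a group by itself. The others are packed greedily into groups of weight in $[eK,2eK)$, leaving at most one group of weight below $eK$. Call a group *full* if its weight is at least $eK$.

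Apply Lemma 1 to $\sum_{i\in\alpha}v_iv_i^\dagger$ and $A_k$ to obtain $u_\alpha$, independently for all groups and links. Put $Q_k'=\sum_\alpha u_\alpha u_\alpha^\dagger$. Then $Q'\in\Phi$ and $\mathbb E[Q']=Q$. The vectors $u_\alpha$ of link $k$ are $A_k$-orthogonal, and $u_\alpha^\dagger A_ku_\alpha=\Gamma_\alpha$.

Let $Z$ have the columns $R_k^{-1}H_{k,k}u_\alpha/\sqrt{\Gamma_\alpha}$, one for each full group. Then $Z^\dagger R_kZ=I$ and $Z^\dagger H_{k,k}Q_k'H_{k,k}^\dagger Z={\rm diag}\{\Gamma_\alpha\}$. Eigenvalue interlacing gives

$$h_k(Q')\ge\sum_{\alpha\ {\rm full}}\ln(\Gamma_\alpha/K)-\ln\det\big(Z^\dagger R_k(Q')Z\big).$$

Given $Q_k'$, the last matrix has mean $I$. By concavity of $\ln\det$,

$$\mathbb E[h_k(Q')]\ge\sum_{\alpha\ {\rm full}}\ln(\Gamma_\alpha/K).$$

This is trivially true if there is no full group.

Each full group contributes at most $4K\ln(\Gamma_\alpha/K)$ to $U_k(Q)=\sum_i\ln(1+\gamma_{k,i})$. For a singleton, this follows from $\ln(1+\gamma)\le\ln(2K)+\ln(\gamma/K)$ and $\ln(\gamma/K)\ge1$. A packed group contributes at most $\Gamma_\alpha$, and $x\le4\ln x$ on $[e,2e]$. The remaining group, of weight $\Gamma<eK$, contributes at most $\Gamma\le K\ln(1+\Gamma)$. Altogether,

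$$U_k(Q)\le4K\,\mathbb E[h_k(Q')]+K\ln\big(1+{\rm trace}(A_kQ_k)\big).\tag{12}$$

Take Euclidean norms over $k$. Apply Lemma 4 to each outcome of $Q'$, and (3) to the last term. The norm of the rate vector is then at most $(4\cdot32+1)KV_{\rm sc}\le C_0V_{\rm sc}$. This is (4), and the Cauchy–Schwarz inequality gives the bound on $V_{\rm opt}$. ∎

## APPENDIX III
## PROOF OF PROPOSITION 5.1

We first replace an equilibrium by equal-power transmission on subspaces.

**Lemma 5:** Let $Q^*\in{\rm NE}(W)$, where $W_k^\dagger W_k=p_kI$ and $p_k>0$. There are nonzero orthogonal projections $\Pi_k$ such that, for all $k$,

$$U_k(Q^*)\le U_k(p_1\Pi_1,\dots,p_L\Pi_L)+N_t\ln(4N_t).$$

*Proof:* Let $\Pi_k$ project onto the eigenvectors of $Q_k^*/p_k$ with eigenvalue at least $1/(2N_t)$. It is nonzero because this matrix has unit trace. Since $Q_l^*\succeq p_l\Pi_l/(2N_t)$ for all $l$,

$$A_k(Q^*)\preceq2N_t\,A_k(p_1\Pi_1,\dots,p_L\Pi_L).$$

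We may assume $U_k(Q^*)>0$. Then (1) gives $\omega_k\ge1/N_t$. A water-filling eigenvalue $x_j\in(0,1/(2N_t))$ has $1/a_j=\omega_k-x_j>x_j$, so it contributes less than $\ln2$. All other eigenvalues are at most $1$. Hence

$$U_k(Q^*)\le N_t\ln2+\ln\det\big(I+A_k(Q^*)p_k\Pi_k\big),$$

and the bound on $A_k(Q^*)$ completes the proof. ∎

The next lemma shows that $2N_t$ strong streams raise the interference in almost every receive dimension of the network. Its dimension count is the one used in [6], [7].

**Lemma 6:** Let $N_r\le N_t$. For almost every choice of the $C_{k,l}$, there is $c\in(0,1]$ with the following property. Given $N_t\times N_t$ matrices $Y_1,\dots,Y_L\succeq0$, put

$$y:=\max\big\{1,\ \lambda_{2N_t}(Y_1\oplus\dots\oplus Y_L)\big\},\qquad R_k:=I+\sum_{l\ne k}C_{k,l}Y_lC_{k,l}^\dagger.$$

Then $R_1,\dots,R_L$ together have fewer than $2N_t$ eigenvalues below $cy$.

*Proof:* Fix integers $0\le u_k\le N_r$ and $0\le v_k\le N_t$ with $\sum_ku_k=\sum_kv_k=2N_t$. (If there are none, the conclusion is immediate.) Consider receive and transmit subspaces of these dimensions, with orthonormal bases $X_k$ and $Z_k$. The tuples of subspaces form a compact manifold of complex dimension

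$$\sum_k\big[u_k(N_r-u_k)+v_k(N_t-v_k)\big]\le4N_t^2-\sum_k(u_k^2+v_k^2).$$

For a fixed tuple, the equations $X_k^\dagger C_{k,l}Z_l=0$ for $k\ne l$ impose $4N_t^2-\sum_ku_kv_k$ independent linear conditions on the $C_{k,l}$. This number exceeds the dimension above. The pairs of subspaces and channels that solve the equations thus form a smooth manifold of smaller dimension than the space of channels. Its projection onto that space has measure zero.

There are finitely many choices of dimensions. By compactness, almost every choice of channels therefore has $c\in(0,1]$ such that, for all these tuples,

$$\sum_{k\ne l}\|X_k^\dagger C_{k,l}Z_l\|_F^2\ge2N_tc.$$

Suppose that $2N_t$ eigenvalues of the $R_k$ lie below $cy$, and collect their eigenvectors in the $X_k$. Since $R_k\succeq I$, we have $y>1$. We can thus collect $2N_t$ eigenvectors of the $Y_l$ in matrices $Z_l$ with $Y_l\succeq yZ_lZ_l^\dagger$. This gives the contradiction

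$$2N_tcy>\sum_k{\rm trace}(X_k^\dagger R_kX_k)\ge2N_tcy.\qquad∎$$

Fix such matrices $C_{k,l}$ in (5). Below, $O(1)$ terms are independent of $P$, the selection and the equilibrium.

The profile $Q_k=G_k^{-2}/{\rm trace}(G_k^{-2})$ has $I/N_t\preceq G_kQ_kG_k\preceq I$. Its interference is bounded, so

$$V_{\rm opt}\ge NLd\ln P-O(1).\tag{13}$$

Now take any selection and any equilibrium $Q^*$. Apply Lemma 5 with $p_k=1$, and put $Y_k=G_k\Pi_kG_k$. The nonzero eigenvalues of $Y_k$ are those of the compression of $G_k^2$ to the range of $\Pi_k$. Since $G_k^2$ differs from $P^kI$ by a matrix of rank one, all of them equal $P^k$, with at most one exception in $[1,P^k]$. Write all these eigenvalues, over all links, in the form $P^x$.

In Lemma 6 we have $y=P^t$ with $0\le t\le L$, and fewer than $2N_t$ of the exponents $x$ exceed $t$. Let $\tilde R_k$ be $R_k$ with its eigenvalues below $cy$ raised to $cy$. Then

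$$U_k(\Pi_1,\dots,\Pi_L)\le\ln\frac{\det\tilde R_k}{\det R_k}+\ln\det\Big(I+\frac{P^{d-t}}cY_k\Big).$$

By Lemma 6 and $R_k\succeq I$, the first terms sum to at most $2N_tt\ln P$. Therefore

$$V(Q^*)\le\Big[2N_tt+\sum_x(x-t)^++\sum_x\big(d-(t-x)^+\big)^+\Big]\ln P+O(1).$$

The first two terms in the bracket total at most $2N_tt+2N_t(L-t)=2N_tL$. In the last sum, the exceptional eigenvalues contribute at most $Ld$, and the exponents above $t$ at most $2N_td$. The remaining exponents are integers $k\le t$, each occurring at most $N_t$ times. They contribute at most

$$N_t\sum_{i\ge0}(d-i)^+\le N_t(d+d^2/2).$$

Since $d^2=4L$, the bracket is at most $Ld+N_t(4L+3d)$. Dividing by (13) and letting $P\to\infty$ proves the proposition. ∎

## APPENDIX IV
## PROOF OF PROPOSITION 6.1

*Lower bound.* Fix $Q\in\Phi$ and use the notation of Lemma 4. Activate every link with $D_k>0$, and let $\mu_k$ maximize $j\delta_{k,j}$. Then $D_k\le\mathcal H_N\mu_k\delta_{k,\mu_k}$.

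Take the matrix of Lemma 2 with $m=3\mu_k-2$, and multiply it by $\sqrt{p_k}$, where $p_k=1/T_{k,m}\le1$. The conditions of Lemma 3 hold with $\ell_k=0$, $\theta_{k,j}=0$ and $\sigma_{k,j}=\delta_{k,\mu_k}$. Hence, for every $Q\in\Phi$,

$$\sum_kh_k(Q)\le6\mathcal H_N\sum_{k\ {\rm active}}\mu_k\delta_{k,\mu_k}\le\tfrac{20}3\mathcal H_NV_{\rm bo}.$$

Sum (12) over $k$, and use (3) and $V_{\rm sc}\le V_{\rm bo}$. This gives $V_{\rm opt}\le28K\mathcal H_NV_{\rm bo}\le C_0\mathcal H_NV_{\rm bo}$.

*Upper bound.* As in Section V, assume $N_r\le N_t$, and take the $C_{k,l}$ from Lemma 6. For $P>1$, let

$$G={\rm diag}\{P^{(i-1)/2}\}_{i\le N_t},\qquad\Delta={\rm diag}\{P^{1/(2i)}\}_{i\le N},$$

and set $H_{k,k}=\Delta JG$ and $H_{k,l}=C_{k,l}G$ for $l\ne k$. The profile $Q_k=G^{-2}/{\rm trace}(G^{-2})$ gives

$$V_{\rm opt}\ge L\mathcal H_N\ln P-O(1).$$

Take any equilibrium $Q^*$ of any selection with back-off. Apply Lemma 5, and then Lemma 6 with $Y_k=p_kG\Pi_kG$. Fewer than $4N_t$ links violate one of the conditions $Y_k\preceq yI$ and $R_k\succeq cyI$. Each of these links has rate at most $NN_t\ln P+O(1)$, because $\|H_{k,k}\|^2\le P^{N_t}$.

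For any other link, put $X=Y_k/y\preceq I$ and $M=\Delta JXJ^\dagger\Delta$. Then

$$U_k(Q^*)\le\ln\det(I+M)+O(1).$$

Let $m={\rm rank}(\Pi_k)$. The range of $\Pi_k$ contains a nonzero vector supported on coordinates $m,\dots,N_t$, so $\lambda_1(G\Pi_kG)\ge P^{m-1}$. It follows that $p_k/y\le P^{1-m}$ and $X_{ii}\le P^{i-m}$. In particular, the diagonal entries of $M$ with index $i<m$ are at most $1$.

The principal block of $M$ on the indices $i\ge m$, if nonempty, has rank at most $m$ and is dominated by ${\rm diag}\{P^{1/i}\}_{m\le i\le N}$. The determinant inequalities of Hadamard and Fischer give

$$\ln\det(I+M)\le\sum_{i=m}^{2m-1}\frac{\ln P}i+O(1)\le\ln P+O(1).$$

Thus $V(Q^*)\le(L+4NN_t^2)\ln P+O(1)$. Letting $P\to\infty$ completes the proof. ∎
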